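# Large Supports for Approximate Equilibria in Polymatrix Games of Treewidth Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximation scheme of Deligkas, Fearnley and Savani for polymatrix games of bounded treewidth searches over $k$-uniform strategies, where $k$ has order $(\log m+\log n)/\epsilon^2$ for $n$ players with $m$ actions each. We ask whether bounded treewidth allows the term $\log n$ to be dropped, and show that it does not. In the first part, for every $\epsilon\le 10^{-7}$ and all sufficiently large $n$, we construct an $n$-player polymatrix game of treewidth two, with polylogarithmically many actions, in which one player uses $\Omega(\log n/(\epsilon^2\log\log n))$ actions in *every* $\epsilon$-Nash equilibrium. On these games the value of $k$ is therefore optimal up to a factor $O(\log\log n)$. In the second part, we show that the treewidth cannot be lowered: on trees, $k=O(\log(m/\epsilon)/\epsilon^2)$ suffices for any number of players.

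## 1 Introduction

We investigate how much randomisation an approximate equilibrium of a *polymatrix game* requires. Such a game has a player at each vertex of a graph and a bimatrix game on each edge. A player uses one mixed strategy on all incident edges and collects the sum of the payoffs. An *$\epsilon$-Nash equilibrium* ($\epsilon$-NE) is a profile in which nobody gains more than $\epsilon$ by deviating. Finding one is PPAD-complete for a small constant $\epsilon$ [16], which has motivated algorithms for restricted graphs.

**Small supports.** A strategy is *$k$-uniform* if it is the uniform distribution on a multiset of $k$ actions. Babichenko, Barman and Peretz [4] proved that every game with $n$ players and $m$ actions has an $\epsilon$-NE consisting of $k$-uniform strategies once

$$k>\frac{8(\ln m+\ln n-\ln\epsilon+\ln 8)}{\epsilon^2}.\tag{1}$$

Deligkas, Fearnley and Savani [11] used this to obtain a quasi-polynomial time approximation scheme for constrained equilibria, in games with bounded treewidth and $m\le\ln n$. Their dynamic program ranges over $k$-uniform strategies, and for general constraints its output is compared with the best $k$-uniform equilibrium. In their setting the term $\ln n$ dominates (1). That term comes from a union bound over the players which ignores the graph, so one might expect small separators to remove it.

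**Our contribution.** We show that the dependence on $n$ is present already at treewidth two. For every $\epsilon\le10^{-7}$ and all $n$ that are large enough in terms of $\epsilon$, we build an $n$-player game of treewidth two, with $(\log n)^{O(1)}$ actions, in which every $\epsilon$-NE contains a strategy with support size

$$\Omega\!\left(\frac{\log n}{\epsilon^2\log\log n}\right).$$

This matches (1), in both $n$ and $\epsilon$, up to a factor $O(\log\log n)$. Under the stricter condition $m\le\ln n$, supports of size $m^{\Omega(1)}$ can still be necessary. In contrast, we show that every game on a tree has an $\epsilon$-NE with supports of size $O(\log(m/\epsilon)/\epsilon^2)$.

The algorithm of [11] returns a $k$-uniform $1.5\epsilon$-NE and compares it with the $k$-uniform $\epsilon/4$-NE. If $k$ is below our bound for accuracy $1.5\epsilon$, then both of these sets can be empty. Our result concerns existence rather than running time, and it does not restrict algorithms that discretise strategies in other ways.

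The usual way to force a player to mix over $d$ actions is to give it an opponent with one action for each subset of them [1]. We cannot afford $2^d$ actions, so we simulate the opponent by many small players. The simulation has to move a $d$-dimensional vector through separators of size two, although strategies can only be observed up to a constant error. We do this by placing an error-correcting encoding of the vector in the mixed strategy of a single player.

That player must then be forced to spread its probability over $\Theta(d)$ coordinates, which is the problem we started with. The circle is broken by splitting these coordinates into twenty groups, each policed by a simulated opponent of half the dimension. The code absorbs the errors of the smaller opponents. As a result, neither the treewidth nor the admissible $\epsilon$ deteriorates with the depth of the recursion.

**Related work.** For two players and small constant $\epsilon$, supports of size $\Theta(\log m)$ are sufficient [14] and necessary [1, 13]. Anbalagan et al. [2] give lower bounds for well-supported equilibria with $\epsilon$ close to one. These bounds are at most logarithmic in $m$.

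The closest work on the dependence on $n$ is [4] and that of Arieli and Babichenko [3]. The former shows that $\Omega(\log n)$ samples may be needed when one samples from a given exact equilibrium. The latter shows that rounding an exact equilibrium to neighbouring grid points can fail for $k=o(\sqrt{\log n})$, and proves an $\Omega(\log n)$ bound for correlated equilibria. Neither excludes a sparse $\epsilon$-NE elsewhere in the strategy space. Our games have a growing number of actions, as any support lower bound must, so we do not address the question in [3] about constant $m$.

Barman, Ligett and Piliouras [6] gave an approximation scheme for trees, under an additional bound on matrix entries, with $k$ of the order in (1). Ortiz and Irfan [15] gave schemes based on a different discretisation. Exact equilibria on trees are PPAD-hard to compute [12].

Several of our ingredients are borrowed. Comparison and OR gadgets are standard in PPAD reductions [9, 10]. Letting one player represent many, with an opponent enforcing an even split, appears in [9, 5]. Rubinstein [17] combined this with error-correcting codes. Random linear codes over the reals are familiar from [8], and our last step uses the fourth moment method [7]. The new element is the recursion that combines these tools at treewidth two.

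## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $x(T)$ for the probability that a strategy $x$ assigns to a set $T$ of actions. Distances between vectors are in the maximum norm unless another norm is shown.

Each edge $ij$ of a polymatrix game carries matrices $A_{ij}$ and $A_{ji}$. The payoff vector of player $i$ under a profile $\mathbf s$ is $\mathbf p_i(\mathbf s)=\sum_jA_{ij}s_j$, and the *regret* of $i$ is $\max\mathbf p_i(\mathbf s)-s_i\cdot\mathbf p_i(\mathbf s)$. A profile is an $\epsilon$-NE if all regrets are at most $\epsilon$. A player with regret at most $\epsilon$ puts probability at most $\epsilon/g$ on the actions that earn at least $g$ less than a best response.

All total payoffs lie in $[0,1]$. Stretching them to attain both endpoints, as in [11], can only increase regrets, so it preserves our lower bounds. So does duplicating actions to give all players the same number.

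We define a player by giving the payoff of each action as an affine function of other players' mixed strategies. This is realised by one edge to each player on whom the function depends.

**Gadgets.** A *gadget* has an *input* player and some *internal* players. Its output is either an internal player or a *signal*, which is an affine function of the internal strategies with values in $[0,1]$. A signal is used in the payoffs of one further player, its *target*.

Claims about a gadget assume only that its internal players have regret at most $\epsilon$. The strategy of the input is arbitrary. The claims therefore remain valid when an output is fed back to the input.

**Links.** The two *ends* of a gadget are its input and its output player or target. A gadget is a *link* if its graph has treewidth at most two after an edge is added between the ends. We use two standard facts.

- A graph that becomes a forest when one vertex is deleted has treewidth at most two.
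- Gluing two graphs of treewidth at most two along a vertex or an edge gives a graph of treewidth at most two.

Hence an edge of a graph of treewidth at most two can be replaced by any number of parallel links. Applying this to a triangle shows that two links in series form a link.

## 3 Large supports at treewidth two

Throughout this section, fix $\epsilon\in(0,10^{-7}]$ and an integer $d\ge2$, and put

$$\delta=\frac1{256},\qquad L=\left\lceil \frac{d^2}{\epsilon}\right\rceil,\qquad \alpha=L^{-14},\qquad \rho=L^{-10},\qquad \eta=L^{-8}.$$

Then $L\ge4/\epsilon$, $L\ge1400d^2$ and $L^{300d}\le2^L$. The letter $b$ always denotes a power of two with $b\le d$. Proofs are given in the appendices.

### 3.1 Registers

**Comparators.** Let $g$ be an affine function of other players' strategies with values in $[-2,2]$. A *comparator for $g$* is a player who earns $\frac12+\frac g4$ from action 1 and $\frac12$ from action 0. We identify its strategy with the probability of action 1. This probability is at least $1-4\epsilon/g$ if $g>0$, and at most $4\epsilon/|g|$ if $g<0$. In particular, the comparator is *high* (at least $\frac78$) if $g\ge32\epsilon$, and *low* (at most $\frac18$) if $g\le-32\epsilon$.

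An *OR gate* on comparators $p,p'$ is a comparator for $p+p'-\frac12$. A binary tree of these gates is an *OR tree*. Its root is at least $1-16\epsilon$ if some leaf is high, and at most $16\epsilon$ if all leaves are low. For a single leaf we use one gate with $p'=0$, and for no leaves we use the constant 0.

**Showing a vector.** A *register* is a player together with a finite list of *entries* $(T_c,y_c)$. Here $T_c$ is a set of actions, and the *label* $y_c$ is a point of a unit cube. When the player uses strategy $x$, an entry is *live* if $x(T_c)\ge1-3\delta$. The register *shows* a point $y$ of the cube *within $\xi$* if

1. $x(T_c)\ge1-\delta$ for some entry $c$, and
2. every live entry has its label within $\xi$ of $y$.

Entries are bookkeeping and are not part of the game, so we may *relabel* a register by applying any function $f$ to its labels. If $f$ is $\Lambda$-Lipschitz, the relabelled register shows $f(y)$ within $\Lambda\xi$.

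**Lemma 1.** *Given a register with $N$ entries and labels in $[0,1]$, there is a link from it, with $O(NL)$ two-action players, whose signal is within $\xi+20\epsilon$ of $v$ whenever the register shows $v$ within $\xi$.*

We often use the following special case. Let $\varphi$ be a real function on labels, let $p\in\mathbb R$, and let $\xi>0$. Relabel an entry by 1 if $|\varphi(y_c)-p|\le2\xi$ and by 0 otherwise. Lemma 1 then gives the *window signal for $(\varphi,p,\xi)$*. Suppose that the register shows $y$, and that $|\varphi(y_c)-\varphi(y)|\le\xi$ for all live entries. Then the window signal is

$$\ge1-20\epsilon\ \text{ if }|\varphi(y)-p|\le\xi,\qquad\qquad\le20\epsilon\ \text{ if }|\varphi(y)-p|>3\xi.\tag{2}$$

**Sharpening a number.** A noisy number cannot be measured accurately. We can, however, make the game commit to one nearby number, which is then shown with high precision.

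**Lemma 2.** *The following links exist.*

*(a) Given an affine function $\ell$ of a player's strategy $x$, with values in $[0,1]$, a link from that player to a register that shows, within $\alpha$, a number $v'$ with $|v'-\ell(x)|\le200\epsilon$.*

*(b) Given a register with $N$ entries and labels in $[0,1]$, a link from it to a second register. Whenever the first shows $v$ within $\rho$, the second shows, within $\alpha$, a number $v'$ with $|v'-v|\le6\rho$.*

*They have $L^{O(1)}$ and $NL^{O(1)}$ players respectively. The number of actions per player and the number of entries of the output are at most $L^{16}$.*

### 3.2 Simulating a player with exponentially many actions

A selector behaves like a player who mixes over approximate best responses and announces the average of their labels.

**Definition 3.** *Let $X$ be a player with strategy $x$. Consider $N\le2^L$ options, where option $i$ has a label $y_i\in[0,1]^{9b}$ and a score $\ell_i(x)\in[0,1]$ that is affine in $x$. A* selector of order $b$ *is a link from $X$ to a register with at most $L^{300b}$ entries. The register shows, within $\eta$, a vector at distance at most $\eta$ from*

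$$\operatorname{conv}\{y_i:\ \ell_i(x)\ge\max_j\ell_j(x)-500\epsilon\}.$$

We say that *selectors of order $b$ exist* if there is one for every player and every such list of options. Shorter labels are padded with zeros. We prove existence by induction on $b$, using selectors of order $b/2$ in two ways.

**Judges.** The first use is to tell a player in which direction it has strayed from a prescribed distribution.

**Lemma 4.** *Let $w$ be an affine map from the strategies of a player $X$ to $\mathbb R^t$, with $\|w(x)\|_1\le2$ for all $x$. Suppose that $t=4$, or that $t\le\min(9b,L)$ and selectors of order $b$ exist. Then there is a gadget with input $X$, and with $t$ signals whose target is $X$, such that the signals rescaled to $[-1,1]$ form a vector $\sigma$ satisfying*

$$\langle\sigma,w(x)\rangle\ge\|w(x)\|_1-2100\epsilon.$$

*The graph of the gadget, including $X$, has treewidth at most two.*

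We call this gadget a *judge for $w$*.

**Sharpening a vector.** The second use is to extend Lemma 2(b) to vectors. A selector only has precision $\eta$, whereas we need the finer precision $\alpha$. We gain the difference by representing each coordinate by a coarse value together with a rapidly rotating phase.

**Lemma 5.** *Suppose that $b=1$ or that selectors of order $b/2$ exist. Given a register with at most $L^{300b}$ entries and labels in $[0,1]^b$, there is a link from it to a second register with at most $L^{300b}$ entries. Whenever the first shows $v$ within $\rho$, the second shows, within $\alpha$, a vector at distance at most $6\rho$ from $v$.*

**Stores.** Next we write twenty vectors into the strategy of one player, using the following code.

**Lemma 6.** *There are $a_1,\dots,a_{4b}\in[-1,1]^b$ such that, for every $v\in\mathbb R^b$, more than $2b$ indices $j$ satisfy $|\langle a_j,v\rangle|\ge\|v\|_\infty/(200b)$.*

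Suppose that $b=1$ or that selectors of order $b/2$ exist. Let $R_1,\dots,R_{20}$ be registers with labels in $[0,1]^b$, and put $\omega=b\alpha$. Their *store* is a player with actions $(g,j,p)$, where $g\in[20]$, $j\in[4b]$, and $p$ is a multiple of $\omega$ in $[-b,b]$. We call $(g,j)$ the *type* of the action.

For each $g$, let $w_g(x)\in\mathbb R^{4b}$ have as its $j$th coordinate the probability of type $(g,j)$ minus $1/(80b)$. Attach to the store a judge for $w_g$, with output $\sigma_g$. Lemma 4 provides this judge, because either $4b=4$ or $4b\le9(b/2)$.

Let $W_{g,j,p}$ be the window signal for $(\langle a_j,\cdot\rangle,p,\omega)$, read from $R_g$. The payoff of action $(g,j,p)$ is

$$\tfrac12W_{g,j,p}+\tfrac14(1-\sigma_{g,j}).$$

The store has one entry for each $c=(c_1,\dots,c_{20})\in(\alpha\mathbb Z\cap[0,1])^{20b}$. Its label is $c$, and its set is

$$T_c=\{(g,j,p):|p-\langle a_j,c_g\rangle|\le4\omega\}.$$

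There are at most $L^{300b}$ entries.

**Lemma 7.** *If each $R_g$ shows a vector $z_g$ within $\alpha$, then the store shows $(z_1,\dots,z_{20})$ within $L\alpha$.*

The errors of the twenty judges add up to less than $\delta$, and the code tolerates them. They therefore do not appear in the conclusion of the lemma.

**The tournament.** We now build a selector of order $b$. Repeat options until there are $2^H$ of them, with $1\le H\le L$, and place them at the leaves of a complete binary tree. Each node $v$ receives a register that shows, within $\rho$, a vector

$$(y_v,s_v,0,\dots,0)\in[0,1]^{10b},\qquad y_v\in[0,1]^{9b},\quad s_v\in[0,1].$$

- *Leaves.* At leaf $i$, apply Lemma 2(a) to $\ell_i$. This gives a register showing some $s_i$ with $|s_i-\ell_i(x)|\le200\epsilon$. Relabel it by $s\mapsto(y_i,s,0,\dots,0)$.
- *Internal nodes.* Cut the vector of each child into ten blocks of length $b$, and apply Lemma 5 to each block. Put the twenty resulting registers into a store. The store shows, within $L\alpha$, copies $(y'_1,s'_1)$ and $(y'_2,s'_2)$ of the children's data, each with error at most $6\rho$. Relabel it by the map that outputs
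$$\big(\lambda y'_1+(1-\lambda)y'_2,\ \max(s'_1,s'_2),\ 0,\dots,0\big),$$
where $\lambda$ is $\frac12+\frac12L^2(s'_1-s'_2)$ truncated to $[0,1]$. This map is $2L^2$-Lipschitz, so its value is shown within $2L^3\alpha\le\rho$.

The output is the register at the root, with labels restricted to the first $9b$ coordinates.

**Lemma 8.** *Selectors of order $b$ exist for every power of two $b\le d$. With $N$ options, they need at most $NL^{O(b)}$ internal players, each with at most $L^{16}$ actions.*

### 3.3 The game

**Construction.** Let $q$ be the largest power of two with $q\le1/(2\cdot10^7\epsilon^2)$. Let $\mathcal H$ be a list of $q^4$ vectors in $\{-1,1\}^q$ such that the coordinates of a random member are uniform and four-wise independent. For example, evaluate each polynomial of degree at most three over $\mathbb F_q$ at all points, and apply a balanced map to $\{-1,1\}$.

The game has a *hub* with action set $[d]\times[q]$. Write its strategy as $x=(x_1,\dots,x_d)$ with $x_i\in\mathbb R^q$, and let $u$ be the uniform strategy. For each $h\in\mathcal H$, attach to the hub a judge, with output $\sigma^h$, for the map

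$$w^h(x)=\big(\langle h,x_i-u_i\rangle\big)_{i\in[d]}.$$

These judges exist by Lemmas 4 and 8, taking $b$ to be the largest power of two that is at most $d$. The hub's payoff for action $(i,a)$ is

$$\tfrac12-\tfrac12\,\mathbb E_{h\in\mathcal H}\big[\sigma^h_i\,h_a\big].$$

**Correctness.** If the hub is far from uniform, the judges make a deviation to $u$ profitable.

**Lemma 9.** *In every $\epsilon$-NE, the hub's strategy satisfies $\|x-u\|_1\le1$.*

Consequently the hub uses at least $dq/2\ge10^{-8}d/\epsilon^2$ actions. The judges meet only at the hub, so the treewidth is at most two. There are $q^42^dL^{O(d)}$ players, each with at most $L^{16}$ actions. This proves our main theorem.

**Theorem 10.** *There is a constant $C$ with the following property. For every $\epsilon\in(0,10^{-7}]$ and every integer $d\ge2$, there is a polymatrix game of treewidth at most two, with at most $(d/\epsilon)^{Cd}$ players and at most $(d/\epsilon)^C$ actions per player, in which one player has support size at least $10^{-8}d/\epsilon^2$ in every $\epsilon$-NE.*

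**Corollary 11.** *Let $\epsilon\in(0,10^{-7}]$. The following hold with absolute implied constants.*

*(a) For all $n$ large enough in terms of $\epsilon$, there is an $n$-player polymatrix game of treewidth at most two, with $(\log n)^{O(1)}$ actions, in which every $\epsilon$-NE contains a strategy with support size $\Omega(\log n/(\epsilon^2\log\log n))$.*

*(b) For all $m$ large enough in terms of $\epsilon$, and all $n$ with $m\le\ln n$, there is an $n$-player $m$-action polymatrix game of treewidth at most two in which every $\epsilon$-NE contains a strategy with support size $m^{\Omega(1)}$.*

## 4 Small supports on trees

The construction needs cycles. On a tree one can sample from an exact equilibrium, as in [14, 4], and avoid the union bound over the players. A subtree that is disturbed by the sampling is solved again. Such subtrees are rare, so together they have little effect on their parent.

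**Theorem 12.** *Let $\epsilon\in(0,1]$, and let $k\ge32\ln(8m/\epsilon)/\epsilon^2$ be an integer. Every polymatrix game on a tree, with at most $m$ actions per player, has a $k$-uniform $\epsilon$-NE.*

For fixed small $\epsilon$ and $m=(\log n)^{O(1)}$, supports of size $O(\log\log n)$ thus suffice at treewidth one. At treewidth two, supports of size $\Omega(\log n/\log\log n)$ can be necessary.

## 5 Further work

Three gaps remain. The factor $\log\log n$ arises because registers have inverse polynomial precision, and we do not know whether it can be removed. When $m\le\ln n$, our bound is a small power of $m$, and it is natural to ask whether $\Omega(m)$ actions can be forced. Finally, we have not optimised the constant $10^{-7}$, and the largest $\epsilon$ at which supports must depend on $n$ at treewidth two is open.

## A Proof of Lemma 1

Let $x$ be the register's strategy. For each $\tau\in[L]$, build an OR tree with one fresh leaf for each entry $c$ satisfying $y_c\ge\tau/L$. That leaf is a comparator for $x(T_c)-(1-2\delta)$. The signal is the average of the $L$ roots.

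Suppose that the register shows $v$ within $\xi$, and note that $\delta\ge32\epsilon$.

- If $\tau/L\le v-\xi$, then the tree for $\tau$ includes an entry with $x(T_c)\ge1-\delta$, whose comparator is high.
- If $\tau/L>v+\xi$, then the tree includes no live entry, so all its leaves are low.

The signal therefore lies between $v-\xi-1/L-16\epsilon$ and $v+\xi+16\epsilon$.

Deleting the register leaves the OR trees attached by their roots to the target. This is a tree, so the gadget is a link. ∎

## B Proof of Lemma 2

Let $\Gamma$ be the set of multiples of $L^{-15}$ in $[0,1]$. A player with action set $\Gamma$ is *$(v,\xi)$-concentrated* if it puts probability at least $1-\delta$ on $[v-\xi,v+\xi]$.

**The first player.** In case (a), pay each $a\in\Gamma$ the average of two comparators, for $\ell(x)-a+64\epsilon$ and for $a-\ell(x)+64\epsilon$. An action within $32\epsilon$ of $\ell(x)$ earns at least $7/8$, and such an action exists. An action further than $96\epsilon$ from $\ell(x)$ earns at most $9/16$. Since $16\epsilon/5\le\delta$, the player is $(\ell(x),96\epsilon)$-concentrated.

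In case (b), pay each $a\in\Gamma$ the window signal for $(\mathrm{id},a,\rho)$. By (2), the player is $(v,3\rho)$-concentrated.

**Halving the width.** Suppose that $Y$ is $(v,\xi)$-concentrated, with $\xi\ge\alpha/6$. Add a player $Y'$ with action set $\Gamma$, whose payoff for $a'$ against the action $a$ of $Y$ is

$$\max\Big(0,\ 1-\frac{(a'-a)^2}{16\xi^2}\Big).$$

Let $M\ge1-\delta$ be the probability that $Y$ plays in $I=[v-\xi,v+\xi]$. Let $\mu\in I\cap[0,1]$ and $V\le\xi^2$ be the mean and variance of its action conditioned on $I$. Put

$$Q=M\Big(1-\frac{V}{16\xi^2}\Big)\ge\frac{15M}{16}.$$

The actions in $I$ contribute exactly $Q-M(a'-\mu)^2/(16\xi^2)$ to the payoff of $a'$ if $|a'-v|\le3\xi$. Otherwise they contribute at most $3M/4$. The actions outside $I$ contribute between $0$ and $\delta$.

The grid point nearest to $\mu$ is within $\xi/4$ of it, so it earns at least $Q-M/256$. Every $a'$ with $|a'-\mu|>\xi/2$ earns at most $Q-M/64+\delta$. The gap is at least $3M/256-\delta\ge1/256$. As $256\epsilon\le\delta$, the player $Y'$ is $(\mu,\xi/2)$-concentrated.

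**The output.** Repeat this step $O(\log L)$ times, until the last player is $(v',\xi)$-concentrated with $\alpha/6<\xi\le\alpha/3$. In total the centre moves by at most twice the initial value of $\xi$. This is $192\epsilon$ in case (a) and $6\rho$ in case (b).

Give the last player an entry for each $c\in\Gamma$, with label $c$ and set $\Gamma\cap[c-2\xi,c+2\xi]$. The set of the grid point nearest to $v'$ has probability at least $1-\delta$. The set of any live entry meets $[v'-\xi,v'+\xi]$, so its label is within $3\xi\le\alpha$ of $v'$.

Deleting the input leaves a tree, so the gadget is a link. The size bounds follow from $|\Gamma|=L^{15}+1$ and Lemma 1. ∎

## C Proof of Lemma 4

If $t=4$, add one player with actions $\tau\in\{-1,1\}^4$ and payoff $(2+\langle\tau,w(x)\rangle)/4$. Let $\sigma$ be its expected action. Its regret bound gives $\langle\sigma,w(x)\rangle\ge\|w(x)\|_1-4\epsilon$.

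Otherwise, use a selector of order $b$ with one option for each $\tau\in\{-1,1\}^t$. This option has score $(2+\langle\tau,w(x)\rangle)/4$ and label $(\mathbf 1+\tau)/2$. Every option within $500\epsilon$ of the best score satisfies

$$\langle\tau,w(x)\rangle\ge\|w(x)\|_1-2000\epsilon,$$

and so does every convex combination of such options.

Read each coordinate of the selector's output by Lemma 1. The vector of signals is within $2\eta+20\epsilon\le21\epsilon$ of a convex combination of the labels of these options. After rescaling to $[-1,1]$ the error is at most $42\epsilon$. This changes the inner product with $w(x)$ by at most $84\epsilon$.

The selector and the $t$ reading gadgets are parallel links between $X$ and the selector's output. The treewidth is therefore at most two. ∎

## D Proof of Lemma 5

For $b=1$ this is Lemma 2(b). Let $b\ge2$, put $B=L^7$, and define

$$D(t)=\Big(t,\ \frac{1+\cos Bt}2,\ \frac{1+\sin Bt}2\Big).$$

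For $w\in[0,1]^3$, put $\zeta(w)=(2w_2-1)+\mathrm i(2w_3-1)$. Let $E(w)$ be the real number $t$ closest to $w_1$ for which $Bt$ is an argument of $\zeta(w)$. Ties, and the case $\zeta(w)=0$, are resolved arbitrarily.

**Claim.** *Let $v\in[0,1]$. If $w$ is within $2\eta$ of $\operatorname{conv}D([v-\rho,v+\rho])$, then $|E(w)-v|\le2\rho$. If $w'$ is another such point and $\|w-w'\|_\infty\le\eta$, then $|E(w)-E(w')|\le\alpha$.*

To prove the claim, note that $B\rho=L^{-3}$. For any point of the convex hull, $\zeta$ has modulus at least $0.99$ and an argument within $B\rho$ of $Bv$. The number $\zeta(w)$ is within $6\eta$ of such a value. Hence $|\zeta(w)|\ge0.9$, and $\zeta(w)$ has an argument $Bt$ with

$$|t-v|\le\rho+12\eta/B\le2\rho.$$

Moreover, $|w_1-t|\le3\rho+2\eta<\pi/B$. The candidates for $E(w)$ are spaced $2\pi/B$ apart, so $E(w)=t$.

For the second statement, $|\zeta(w)-\zeta(w')|\le3\eta$, so the angle between these two numbers is at most $6\eta$. Since $B|E(w)-E(w')|\le4B\rho<\pi$, this angle equals $B|E(w)-E(w')|$. Thus $|E(w)-E(w')|\le6\eta/B\le\alpha$, and the claim follows.

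Now use a selector of order $b/2$ whose options are the entries of the given register. Entry $c$ has score $x(T_c)$. Its label is obtained by applying $D$ to each coordinate of $y_c$, and has length $3b\le9(b/2)$.

Suppose that the register shows $v$ within $\rho$. The best score is at least $1-\delta$, and $500\epsilon\le2\delta$. Hence every option within $500\epsilon$ of the best score is live, and its original label is within $\rho$ of $v$.

Let $w$ be the vector shown by the selector's output. For each $i\in[b]$, the $i$th triple of $w$ is within $\eta$ of $\operatorname{conv}D([v_i-\rho,v_i+\rho])$. The $i$th triple of any live label of the output is within $\eta$ of that triple, and so within $2\eta$ of the hull.

Relabel the output by applying $E$ to each triple and truncating to $[0,1]$. By the claim, it now shows, within $\alpha$, a vector at distance at most $2\rho$ from $v$. ∎

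## E Proof of Lemma 6

Choose all coordinates of the $a_j$ independently and uniformly from $[-1,1]$, and put $\tau=1/(100b)$. Fix $v$ with $\|v\|_\infty=1$. Condition on all coordinates of $a_j$ except one at which $|v_i|=1$. Then $\langle a_j,v\rangle$ is uniform on an interval of length two, so $|\langle a_j,v\rangle|\le\tau$ has probability at most $\tau$. The probability that this happens for at least $2b$ indices is at most $2^{4b}\tau^{2b}$.

Consider the vectors of norm one whose coordinates are multiples of $\tau/b$. There are at most $(200b^2+1)^b$ of them, and

$$(200b^2+1)^b\,2^{4b}\,\tau^{2b}<1.$$

So for some choice of the $a_j$, each of these vectors has more than $2b$ inner products of absolute value greater than $\tau$.

Every vector of norm one is within $\tau/(2b)$ of one of them. Moving by this distance changes each inner product by at most $\tau/2$. The lemma follows by scaling. ∎

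## F Proof of Lemma 7

Let $x$ be the store's strategy. Call an action $(g,j,p)$ *right* if $|p-\langle a_j,z_g\rangle|\le3\omega$, and let $\beta$ be the probability of the actions that are not right. Let $\Delta=\frac12\sum_g\|w_g(x)\|_1$. This is the total variation distance between the distribution of types and the uniform distribution.

Every live label $y$ of $R_g$ satisfies $|\langle a_j,y-z_g\rangle|\le b\alpha=\omega$, so (2) applies. In particular, the expected window signal under $x$ is at most $1-\beta+20\epsilon$.

Consider the deviation that picks a uniformly random type $(g,j)$ and then a value $p$ within $\omega$ of $\langle a_j,z_g\rangle$. Its expected window signal is at least $1-20\epsilon$. The regret bound and Lemma 4 give

$$\epsilon\ \ge\ \tfrac12(\beta-40\epsilon)+\tfrac14\sum_g\langle\sigma_g,w_g(x)\rangle\ \ge\ \tfrac12(\beta-40\epsilon)+\tfrac14(2\Delta-42000\epsilon).$$

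Hence $\beta+\Delta\le21042\epsilon\le\delta$.

Write $z=(z_1,\dots,z_{20})$. If $c$ is the grid point nearest to $z$, then $T_c$ contains every right action. So $x(T_c)\ge1-\delta$.

Now suppose that $\|c-z\|_\infty>L\alpha$, and recall that $L\alpha\ge1400b\omega$. By Lemma 6, there is a $g$ for which more than $2b$ indices $j$ satisfy $|\langle a_j,c_g-z_g\rangle|>7\omega$. No right action of these types lies in $T_c$. These types make up more than $1/40$ of all types, so their right actions have probability at least

$$1/40-\Delta-\beta\ge1/40-\delta>3\delta.$$

Therefore $c$ is not live. ∎

## G Proof of Lemma 8

We use induction on $b$. Lemmas 5 and 7 need no selectors when $b=1$, and only selectors of order $b/2$ otherwise. So the tournament is well defined, and each of its registers shows the vector described in Section 3.2.

**Correctness.** Put $e=6\rho$ and $\kappa=L^{-2}+2Le$. For a node $v$, let $M_v$ be the largest value $s_i$ at a leaf below $v$. We claim that if $v$ has height $h$, then

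1. $|s_v-M_v|\le he$, and
2. $y_v$ is within $he$ of $\operatorname{conv}\{y_i: i\text{ is a leaf below }v,\ s_i\ge M_v-h\kappa\}$.

Both statements hold at the leaves. Let $v$ have children $v_1$ and $v_2$. By induction, $s'_1$ and $s'_2$ are within $he$ of $M_{v_1}$ and $M_{v_2}$ respectively. This gives the first statement.

If $\lambda>0$, then $s'_1>s'_2-L^{-2}$, and hence $M_{v_1}\ge M_v-\kappa$. The convex hull associated with $v_1$ is then contained in the one associated with $v$, and $y'_1$ is within $he$ of it. The same holds for $y'_2$ if $\lambda<1$. The second statement follows by convexity.

At the root, $He\le6L^{-9}\le\eta$ and $H\kappa\le1/L+12L^{-8}\le\epsilon$. Each $s_i$ is within $200\epsilon$ of $\ell_i(x)$. So every option in the root's convex hull has a score within $401\epsilon$ of the best. The root shows its vector within $\rho\le\eta$, and has at most $L^{300b}$ entries, as Definition 3 requires.

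**Treewidth.** Start with the binary tree of registers, and join $X$ to every leaf and to the root. Deleting $X$ leaves a tree, so this graph has treewidth at most two.

Replace each edge from $X$ to a leaf by the link of Lemma 2(a). Replace each edge from a child to its parent by ten parallel links, one for each block. Each of these is the link of Lemma 5 in series with the parallel window signals that read its output. Finally, glue each judge to its store at a single vertex.

All these operations keep the treewidth at most two. The edge from $X$ to the root is still present, so the selector is a link.

**Size.** After repetition there are at most $2N$ leaves. Each leaf uses $L^{O(1)}$ players. For $b=1$, so does each internal node.

For $b\ge2$, an internal node uses forty selectors of order $b/2$: twenty from Lemma 5 and twenty in its judges. Each has at most $L^{300b}$ options. The store and all the reading gadgets add $L^{O(b)}$ players. Thus the number of players per option is bounded by a function $S$ with

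$$S(1)\le L^{O(1)},\qquad S(b)\le L^{O(b)}S(b/2).$$

It follows that $S(b)\le L^{O(b+b/2+\cdots)}=L^{O(b)}$.

A store has $80b(2L^{14}+1)\le L^{16}$ actions. Every other internal player has $2$, $16$ or $L^{15}+1$ actions. ∎

## H Proof of Lemma 9

We have $\|w^h(x)\|_1\le\|x-u\|_1\le2$, so Lemma 4 applies. By deviating to $u$, the hub gains $\frac12\mathbb E_h\langle\sigma^h,w^h(x)\rangle$. This gain is at most $\epsilon$, and therefore

$$\mathbb E_h\|w^h(x)\|_1\le2102\epsilon.$$

Let $v\in\mathbb R^q$ and $Z=\langle h,v\rangle$. Four-wise independence gives $\mathbb EZ^2=\|v\|_2^2$ and $\mathbb EZ^4\le3\|v\|_2^4$. By Hölder's inequality, $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$. Hence

$$\mathbb E|Z|\ge\frac{\|v\|_2}{\sqrt3}\ge\frac{\|v\|_1}{\sqrt{3q}}.$$

Apply this to $v=x_i-u_i$ and sum over $i\in[d]$. We obtain $\|x-u\|_1\le2102\epsilon\sqrt{3q}$, which is at most 1 by the choice of $q$. ∎

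## I Proof of Corollary 11

We may assume that $C\ge2$. Dummy players that affect nobody can be added freely.

For (a), take $d=\lfloor\log n/(2C\log\log n)\rfloor$, with $n$ large enough that $d\ge2$ and $\log n\ge1/\epsilon$. Then $d/\epsilon\le(\log n)^2$. The game of Theorem 10 has at most $n$ players and at most $(\log n)^{2C}$ actions, and the support bound follows.

For (b), take $d=\lfloor\epsilon m^{1/C}\rfloor$, with $m$ large enough that $d\ge2$. The game has at most $m$ actions and at most $m^d\le e^m\le n$ players. The hub's support has size at least $m^{1/C}/20$. ∎

## J Proof of Theorem 12

Root the tree, and put $p=\epsilon/(40m)$. Consider a player $v$, and fix any mixed strategy for its parent, if it has one. Call a $k$-uniform strategy of $v$ *extendable* if it is part of a $k$-uniform profile on the subtree of $v$ in which $v$ has regret at most $\epsilon/2$ and all its descendants have regret at most $\epsilon$.

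We prove the following by induction on the height of $v$.

> If $\mathbf s$ is an exact equilibrium of the subtree against the fixed parent, then the empirical distribution $x$ of $k$ independent samples from $s_v$ is extendable with probability at least $1-p$.

An exact equilibrium always exists by Nash's theorem. So the statement implies that an extendable strategy exists, and at the root this gives the theorem.

For a child $c$ and an action $a$ of $v$, let $\gamma_c(a)$ be the difference between the largest and smallest entries in row $a$ of $A_{vc}$. Total payoffs lie in $[0,1]$, so $\sum_c\gamma_c(a)\le1$. The *weight* of a set $U$ of children is $\max_a\sum_{c\in U}\gamma_c(a)$. Suppose that each child belongs to a random set $U$ with probability at most $\pi$. Markov's inequality and a union bound over $a$ then give

$$\Pr[\,U\text{ has weight greater than }\epsilon/16\,]\le16m\pi/\epsilon.\tag{3}$$

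Call a child $c$ *unstable* if $\|A_{cv}(x-s_v)\|_\infty>\epsilon/4$. By Hoeffding's inequality, this has probability at most $2me^{-k\epsilon^2/8}\le2m(\epsilon/8m)^4$. By (3), the unstable children have weight at most $\epsilon/16$ with probability at least $1-p$. Fix an $x$ for which this holds. We show that it is extendable.

Independently for each child $c$, let $x_c$ be the empirical distribution of $k$ samples from $s_c$. By induction, $x_c$ fails to be extendable against $s_v$ with probability at most $p$. By (3), the children for which it fails have weight greater than $\epsilon/16$ with probability at most $2/5$. Since $\sum_c\gamma_c(a)^2\le1$ for each $a$, Hoeffding's inequality also gives

$$\Pr\Big[\Big\|\sum_cA_{vc}(x_c-s_c)\Big\|_\infty>\epsilon/8\Big]\le2me^{-k\epsilon^2/32}\le\tfrac14.$$

Fix an outcome in which neither of these two bad events occurs.

If $c$ is stable and $x_c$ is extendable against $s_v$, use its extension. Against $x$, the regret of $c$ is then at most $\epsilon/2+2(\epsilon/4)=\epsilon$, and the regrets of its descendants are unchanged. For every other child, apply the inductive statement with the parent fixed to $x$, and use the resulting profile on that child's subtree.

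The children of the second kind have total weight at most $\epsilon/8$. So the payoff vector of $v$ differs from its value under $\mathbf s$ by at most $\epsilon/8+\epsilon/8=\epsilon/4$. The support of $x$ consists of best responses under $\mathbf s$. Hence $v$ has regret at most $\epsilon/2$, and $x$ is extendable. ∎
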